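# The Price of Infinite Depth for Power-Series Graph Neural Networks on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) with a power-series filter can be made infinitely deep by bounding the $\ell_1$ norm of its coefficients. The known generalization bound for this model grows with the depth $K$, and it treats only fixed undirected graphs. We determine the statistical cost of depth for bounded features and an arbitrary row-stochastic propagation matrix on $n$ nodes. The cost is governed by a spectral quantity $\tau$, the *effective period*. On every graph, the number of labels needed to learn at constant margin and accuracy is of order $\ln\min\{K,\tau\}$, up to an additive $O(\ln n)$. The largest possible $\tau$ is asymptotic to Landau's function. Consequently, infinite depth requires $\Theta(\sqrt{n\ln n})$ labels in the worst case, but only $\Theta(\ln n)$ over unweighted directed graphs with self-loops. The proofs rest on a Perron–Frobenius theorem that is uniform in the edge weights. We also prove that all powers of a stochastic matrix are Lipschitz in its edge logits, with a constant polynomial in $n$ and independent of the depth. This extends the generalization bound to learned attention shared across hops.

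## 1 Introduction

Many graph neural networks first transform the node features and then combine several hops of linear propagation. Examples include SGC (Wu et al., 2019), PPNP (Klicpera et al., 2019) and GPR-GNN (Chien et al., 2021). The same design is used on directed graphs (Tong et al., 2020) and with attention weights (Wang et al., 2021). In those two settings the propagation matrix can have complex eigenvalues and need not be diagonalizable.

The paper *Towards the Universal Learning Principle for Graph Neural Networks*, which we call the APGNN paper, proposes a rule for taking such models to infinite depth. The filter should be Lipschitz, and its coefficients should be absolutely summable. However, the resulting generalization bound contains a factor $\sqrt{\log K}$, which diverges in the limit that the rule is meant to allow. The authors suggest that hops beyond $n$ are redundant, and they ask for models whose complexity does not depend on $K$.

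It is not clear that depth ever stops mattering. The Cayley–Hamilton theorem reduces a filter to degree $n-1$, but it does not preserve the coefficient bound. A dimension count gives an error of order $\sqrt{n/m}$ from $m$ labels, which is vacuous when $m\le n$. The Perron–Frobenius theorem makes propagation asymptotically periodic, but the transient can be arbitrarily long.

We identify the depth at which the statistical cost saturates, up to a factor polynomial in $n$. All results concern linear, row-stochastic propagation of bounded features, with $\ell_1$-bounded coefficients. Our contributions are as follows.

1) **Convergence.** We define the effective period $\tau$ of a stochastic matrix. Up to factors polynomial in $n$, it counts the distinguishable powers of the matrix. Its largest value is $\exp((1+o(1))\sqrt{n\ln n})$ (Theorem 1).

2) **Stability.** Changing the edge logits by $\varepsilon$ changes every power of the matrix by at most $\mathrm{poly}(n)\,\varepsilon$. No spectral gap, reversibility or aperiodicity is assumed (Theorem 2).

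3) **Generalization.** We prove a bound that stays finite at $K=\infty$. It allows any bounded class of feature extractors and a learned attention matrix with Lipschitz logits (Theorem 3). For a fixed matrix, a lower bound matches it on every graph, up to constants and an additive $O(\ln n)$. The leading constant is sharp when $\min\{K,\tau\}$ is superpolynomial in $n$ and the labels far outnumber its logarithm (Theorem 4).

4) **Worst-case label complexity.** At constant margin and accuracy, the worst case is $\Theta(\min\{\ln K,\sqrt{n\ln n}\})$ labels. Over unweighted graphs with self-loops, the worst case at infinite depth is $\Theta(\ln n)$ (Proposition 2).

## 2 Preliminaries

**Notations.** A directed graph on $n\ge3$ nodes is given by a nonnegative matrix $A$ with no zero row. Dividing each row by its sum gives the stochastic matrix $P$. We write $(X_j)$ for the Markov chain with transition matrix $P$. For vectors, $\|\cdot\|$ is the supremum norm. For matrices, it is the largest absolute row sum, so $\|P^k\|=1$.

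Landau's function $\Lambda(n)$ is the largest least common multiple of positive integers with sum at most $n$. Equivalently, it is the largest order of a permutation of $n$ points. Landau (1903) proved that $\ln\Lambda(n)\sim\sqrt{n\ln n}$.

**Graph neural networks.** For a depth $K\in\{1,2,\dots,\infty\}$, we study the predictors

$$h=g_\theta(P)f,\qquad g_\theta(\lambda)=\sum_{k=0}^K\theta_k\lambda^k,\qquad \|\theta\|_1\le M. \tag{1}$$

Here $f\in\mathbb R^n$ is the output of a feature extractor, such as an MLP. Attention with a matrix of logits $S$ replaces $P$ by

$$P_S(u,v)=\frac{A_{uv}e^{S_{uv}}}{\sum_w A_{uw}e^{S_{uw}}}. \tag{2}$$

**Learning problem.** The graph and the features are known. The learner receives $m$ independent pairs $(v_i,y_i)$ from an unknown distribution on $[n]\times\{\pm1\}$. The risk and the empirical ramp risk are

$$R(h)=\Pr(yh(v)\le0),\qquad \hat R(h)=\frac1m\sum_{i=1}^m\min\{1,\max\{0,1-y_ih(v_i)\}\}.$$

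With independent uniform signs $\sigma_i$, the Rademacher complexity is

$$\mathfrak R_m(\mathcal H)=\max_{v_1,\dots,v_m\in[n]}\frac1m\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_ih(v_i).$$

The nodes $v_i$ may repeat.

## 3 Related Works

### 3.1 Depth in generalization bounds

Generalization of GNNs has been studied through algorithmic stability (Verma and Zhang, 2019) and transductive Rademacher complexity (Esser et al., 2021). Martirosyan et al. (2026) obtain bounds that track depth and polynomial order by using the invariance of Gaussian complexity under the graph Fourier transform. That argument needs an orthonormal eigenbasis. Du et al. (2025) prove logarithmic bounds in $n$ for tuning a hyperparameter of label propagation.

The APGNN paper is the closest work. Its bound has a model-complexity term and a second term that comes from sampling a continuous graph. We work on a fixed finite graph, so our results concern the first term.

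### 3.2 Powers of stochastic matrices

Dmitriev and Dynkin (1946) and Karpelevich (1951) located the individual eigenvalues of stochastic matrices. Lemma 1 is a quantitative statement within that theory. Resolvent bounds polynomial in the dimension are due to Davies and Simon (2006) and Zarouf (2009). The arc-length method used in Lemma 2 comes from work on the Kreiss matrix theorem (LeVeque and Trefethen, 1984; Spijker, 1991).

Cycles of coprime lengths and Landau's function are familiar from unary automata (Chrobak, 1986). For probabilistic automata, Milani and Pighizzini (2001) bound the *cyclic part* of an equivalent deterministic automaton. Our bounds must also cover the whole transient.

Relative perturbations of a transition matrix have a small effect on its stationary distribution (O'Cinneide, 1993). Bounds that hold uniformly in time usually involve a mixing rate (Mitrophanov, 2005). We know of no earlier time-uniform bound that is polynomial in $n$ alone. The potential argument behind Theorem 2 resembles Tanaka's formula and the weight bound of Braverman et al. (2014) for regular branching programs.

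## 4 Infinite Depth on Directed Graphs

### 4.1 The effective period

Call a complex number $\mu$ *tame* if $|1-\mu|\le n(1-|\mu|)$. Every $\mu\in[0,1]$ is tame, and so is every $\mu$ with $|\mu|\le1/e$. Powers of a tame number are tame, because

$$|1-\mu^j|\le|1-\mu|\sum_{i<j}|\mu|^i\le n(1-|\mu|^j).$$

**Definition 1.** The *effective period* $\tau=\tau(P)$ is the least positive integer for which all eigenvalues of $P^\tau$ are tame.

For a permutation matrix, $\tau$ is its order. In general, $\tau$ also records oscillations that die out only after a very long time. We analyze it through three lemmas. All proofs are in the Appendix.

**Lemma 1.** *Let $\lambda$ be an eigenvalue of an $n\times n$ stochastic matrix.*

*(a) If $|1-\lambda|\le2/n$, then $\lambda$ is tame.*

*(b) If $1-|\lambda|\le n^{-8}$, there is a root of unity $\omega_\lambda$ of order $\ell\le n$ such that $\lambda^\ell$ is tame and $|\lambda-\omega_\lambda|\le2n(1-|\lambda|)$.*

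For an integer $t\ge n^8$, let $L_t$ be the least common multiple of the orders of the $\omega_\lambda$ over eigenvalues with $1-|\lambda|\le1/t$. Let $L$ be the least multiple of $L_t$ that is at least $t$. For these eigenvalues, $\lambda^L$ is tame by Lemma 1. For all the others, $|\lambda^L|\le1/e$. Hence $\tau$ exists, and

$$\tau<t+L_t. \tag{3}$$

The second lemma converts information about eigenvalues into a bound on trajectories. It makes no assumption on the eigenvectors.

**Lemma 2.** *Let $P$ be stochastic, and let $\chi(z)=\sum_k\chi_kz^k$ be a complex polynomial. Suppose that $\sum_kk|\chi_k|\le b$ and that $|\chi(\lambda)|\le b(1-|\lambda|)$ for every eigenvalue $\lambda$ of $P$. Then, for every node $v$ and every $x$ with $\|x\|\le1$,*

$$\sum_{k=0}^\infty\big|(P^k\chi(P)x)(v)\big|\le40\,b\,n^4.$$

Lemma 1 alone would allow $L_t$ to be as large as $\operatorname{lcm}(1,\dots,n)=e^{(1+o(1))n}$. The third lemma rules this out. It shows that long-lived oscillations are carried by disjoint sets of nodes, which the walk visits cyclically.

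**Lemma 3.** *Let $t\ge n^{56}$ be an integer. There are integers $\ell_j\ge2$ with least common multiple $L_t$, pairwise disjoint node sets $V_{j,a}$ indexed by $j$ and $a\in\mathbb Z_{\ell_j}$, and nodes $v_{j,a}\in V_{j,a}$, such that*

$$P^k(v_{j,a},V_{j,a+k})\ge1-\frac1{4\ln n}\qquad\text{for }0\le k\le t/n^{55}. \tag{4}$$

*In particular, $\sum_j\ell_j\le n$ and $L_t\le\Lambda(n)$. The family is empty if $L_t=1$.*

**Theorem 1 (Uniform Perron–Frobenius theorem).** *Every $n\times n$ stochastic matrix $P$ has the following properties.*

*(a) Its effective period satisfies $\tau<\Lambda(n)+n^{56}$, and*

$$\sum_{k=0}^\infty\big\|P^{(k+1)\tau}-P^{k\tau}\big\|\le40n^7. \tag{5}$$

*(b) For every $\varepsilon>0$, there is a set of at most $\tau(1+40n^7/\varepsilon)$ powers of $P$ such that every power of $P$ is within $\varepsilon$ of one of them.*

*(c) At least $\tau/n^{58}$ powers of $P$ are at pairwise distance greater than $1$.*

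Permutation matrices attain $\tau=\Lambda(n)$. The classical theorem gives convergence along an arithmetic progression, at a speed that can be arbitrarily slow. Inequality (5) bounds the total distance travelled, whatever the speed.

### 4.2 Stability at every depth

Telescoping bounds the sensitivity of $P^k$ by a multiple of $k$. For perturbations of the logits, the dependence on $k$ can be removed.

**Theorem 2.** *For every graph $A$ and all logit matrices $S,S'$,*

$$\sup_{k\ge0}\big\|P_S^k-P_{S'}^k\big\|\le n^{26}\max_{u,v}|S_{uv}-S'_{uv}|. \tag{6}$$

*Hence every filter in (1) is Lipschitz in the logits with constant $Mn^{26}$, including at $K=\infty$.*

We have not optimized the exponent. Only the logarithm of this constant enters the generalization bound.

### 4.3 Connections with existing GNNs

**Proposition 1.** *(a) If $P$ has real spectrum, as it does for an undirected graph, then $\tau\le2$.*

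*(b) If $P(v,v)\ge a>0$ for all $v$, then $\tau\le\lceil n^2/(2a)\rceil$.*

*(c) For every positive integer $s$, we have $\tau(P^s)\le\tau(P)/\gcd(s,\tau(P))$.*

**SGC, PPNP and GPR-GNN.** With mean aggregation, model (1) contains SGC with a tuned depth and PPNP with a tuned teleport probability, both with $M=1$. It contains GPR-GNN when the coefficients are $\ell_1$-bounded.

**The $P$-hop filter.** This filter from the APGNN paper uses only the hops divisible by a stride $s$. It is model (1) for the matrix $P^s$. By part (c), a stride never increases the effective period, and a stride divisible by $\tau$ reduces it to one.

**Self-loops and attention.** An unweighted directed graph with all self-loops has $\tau\le n^3$. If attention logits in $[-b,b]$ are added, then $\tau\le n^3e^{2b}$.

## 5 Generalization Analysis

We first allow the filter, the feature extractor and the attention to be learned together. Let $\mathcal F\subseteq[-B,B]^n$ satisfy $\mathcal F=-\mathcal F$. Let the logits $S_\phi$ be indexed by a subset of the unit ball of a norm on $\mathbb R^p$, with each entry $G$-Lipschitz in $\phi$. The case $p=0$ is a fixed matrix. Define

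$$\mathcal H=\{g_\theta(P_{S_\phi})f:\ \|\theta\|_1\le M,\ f\in\mathcal F,\ \phi\text{ arbitrary}\},\qquad D=\min\Big\{K,\ \sup_\phi\tau(P_{S_\phi})\Big\}.$$

**Theorem 3.** *Let $\Gamma=\ln D+(12+28p)\ln n+p\ln(1+G)$. For every $K\le\infty$,*

$$\mathfrak R_m(\mathcal H)\le M\,\mathfrak R_m(\mathcal F)+MB\,\frac{1+\sqrt{2\Gamma}}{\sqrt m}. \tag{7}$$

*For $p=0$, the bound also holds with $\Gamma=\ln(K+1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$R(h)\le\hat R(h)+2\mathfrak R_m(\mathcal H)+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

The cost of propagation is added to the complexity of the feature extractor. For a linear extractor with $\|w\|_2\le B$ and inputs in the Euclidean unit ball, $\mathfrak R_m(\mathcal F)\le B/\sqrt m$. Theorem 1 gives $\ln D\le(1+o(1))\sqrt{n\ln n}$. So for this extractor and fixed $M,B,p,G$, labels on a vanishing fraction of the nodes suffice at infinite depth, on every directed graph.

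Norm control alone would not give this conclusion. Consider an orthogonal matrix made of $n/2$ planar rotations with generic angles. By Kronecker's theorem, its powers produce every sign pattern on $n/2$ coordinates with constant margin.

We next show that $\ln D$ is the correct quantity on each individual graph. Fix $P$, so that $D=\min\{K,\tau(P)\}$. For a feature $x\in[-1,1]^n$, put $\mathcal H_x^M=\{g_\theta(P)x:\|\theta\|_1\le M\}$. A set of nodes is *shattered* if, for every labelling $y$ of it, some predictor satisfies $y(v)h(v)\ge1$ on the whole set.

**Theorem 4.** *(a) For every stochastic $P$ and every $K$, there is an $x\in[-1,1]^n$ such that $\mathcal H_x^2$ shatters at least $\frac18\log_2(D/n^{70})$ nodes. Only the filters $\lambda^k-\lambda^{k+2}$ are needed, and these are $2$-Lipschitz on $[-1,1]$.*

*(b) Along any sequence of matrices, depths and sample sizes with $\ln D/\ln n\to\infty$ and $m/\ln D\to\infty$,*

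$$\sup_{x\in[-1,1]^n}\mathfrak R_m(\mathcal H_x^M)=(1+o(1))\,M\sqrt{\frac{2\ln D}{m}}. \tag{8}$$

By part (a), the Lipschitz condition of the APGNN paper does not remove the cost of depth on directed graphs. Combining (7) and (8) gives the worst-case Rademacher complexity at infinite depth. For $m\gg\sqrt{n\ln n}$, it is asymptotic to $\sqrt2\,M(n\ln n)^{1/4}/\sqrt m$.

The cost applies to every learning algorithm. Let $m_\varepsilon(P,K)$ be the least $m$ with the following property. For every $x\in[-1,1]^n$, some learner uses $m$ labels and, for every distribution, returns with probability at least $0.99$ a classifier of risk at most

$$\inf_{h\in\mathcal H_x^2}\Pr(yh(v)<1)+\varepsilon.$$

**Proposition 2.** *Let $0<\varepsilon<1/64$. There are absolute constants $c,C>0$ such that, for every $P$ and $K$,*

$$c\ln(D/n^{70})\le\varepsilon^2m_\varepsilon(P,K)\le C\ln(nD). \tag{9}$$

*For $n$ and $K$ larger than an absolute constant, the following also hold.*

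*(a) The maximum of $m_\varepsilon(P,K)$ over $n$-node graphs is $\Theta(\varepsilon^{-2}\min\{\ln K,\sqrt{n\ln n}\})$. This order is attained by unweighted, strongly connected, aperiodic graphs of out-degree at most two.*

*(b) The maximum of $m_\varepsilon(P,\infty)$ over unweighted $n$-node directed graphs with all self-loops is $\Theta(\varepsilon^{-2}\ln n)$.*

For the graphs in part (a), $P^k$ converges to a rank-one matrix. Eventual over-smoothing therefore does not make a deep model easy to learn, and the classical period cannot replace $\tau$.

## 6 Conclusion

For power-series GNNs with stochastic propagation, the statistical cost of depth saturates at the effective period, up to a factor polynomial in $n$. On unweighted graphs with self-loops, infinite depth costs no more than the finite-depth bound at polynomial depth. Without self-loops, the cost can keep growing until depth $\exp(\Theta(\sqrt{n\ln n}))$.

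The polynomial exponents in our bounds are large. Our lower bound for an individual graph is informative only when $D$ exceeds a fixed power of $n$, and we do not claim that the $\ln n$ term is needed on undirected graphs. Nonlinearities between hops, and attention that changes from hop to hop, are outside the analysis.

## A Appendix

### A.1 Cited results

**(F1)** Every eigenvalue of an $n\times n$ stochastic matrix, $n\ge3$, satisfies $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/n)\le1$ (Dmitriev and Dynkin, 1946; Kellogg and Stephens, 1978). Hence

$$1-\operatorname{Re}\lambda\ge|1-\lambda|\sin(\pi/n)\ge2|1-\lambda|/n.$$

**(F2)** Markov's polynomial inequality: if a complex polynomial of degree at most $n$ is bounded by $b$ on an interval of length $l$, its derivative is bounded there by $2n^2b/l$.

**(F3)** Let $r(z)=\sum r_kz^k$ be a quotient of polynomials of degree at most $n$, with no pole in the closed unit disc. Hardy's inequality gives $\sum_{k\ge1}|r_k|\le\frac12\oint|r'||dz|$. Spijker (1991) gives $\oint|r'||dz|\le2\pi n\max_{|z|=1}|r|$. Therefore

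$$\sum_{k\ge0}|r_k|\le(1+\pi n)\max_{|z|=1}|r|.$$

**(F4)** Kolmogorov's inequality (Ledoux and Talagrand, 1991, Lemma 8.1): for each $\eta>0$ there are $C_\eta,c_\eta>0$ such that, for independent uniform signs $\xi_a$ and a fixed real vector $Z$,

$$\Pr\Big(\sum_aZ_a\xi_a>u\Big)\ge\exp\Big(-\frac{(1+\eta)u^2}{2\|Z\|_2^2}\Big)$$

whenever $u\ge C_\eta\|Z\|_2$ and $u\|Z\|_\infty\le c_\eta\|Z\|_2^2$.

**(F5)** For $\varepsilon,\delta<1/64$, agnostic learning of a class of VC dimension $d$ needs at least $d/(320\varepsilon^2)$ samples (Anthony and Bartlett, 1999, Theorem 5.2).

### A.2 Proof of Lemma 1

Write $\delta=1-|\lambda|$.

(a) By (F1) and the assumption $|1-\lambda|\le2/n$,

$$2\delta\ge1-|\lambda|^2=2(1-\operatorname{Re}\lambda)-|1-\lambda|^2\ge\tfrac2n|1-\lambda|.$$

(b) Choose an eigenvector $f$ and a node $v$ with $\|f\|=f(v)=1$. Put $\zeta=\lambda/|\lambda|$ and start the chain at $v$. Since $\mathbb Ef(X_k)=\lambda^k$,

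$$\mathbb E|f(X_k)-\zeta^k|^2\le2-2|\lambda|^k\le2k\delta.$$

Summing over $0\le k\le n$, we find a trajectory on which $|f(X_k)-\zeta^k|\le\beta:=\sqrt{n(n+1)\delta}$ for all these $k$. Two of its $n+1$ nodes coincide, so $|\zeta^j-1|\le2\beta$ for some $1\le j\le n$. Hence some root of unity $\omega$ of order $\ell\le n$ satisfies

$$|\lambda-\omega|\le\delta+\pi\beta\le2/n^2.$$

It follows that $|1-\lambda^\ell|\le2/n$. By part (a) applied to $P^\ell$, the number $\lambda^\ell$ is tame. Finally, put $z=\lambda/\omega$. Since $|1-z^i|\le2i/n^2$, we have $|\sum_{i<\ell}z^i|\ge\ell/2$. Thus

$$\tfrac\ell2|1-z|\le|1-\lambda^\ell|\le n(1-|\lambda|^\ell)\le n\ell\delta.\qquad\square$$

### A.3 Proof of Lemma 2

Fix $|\zeta|=1$ with $\Delta:=\min_\lambda|1-\zeta\lambda|>0$, the minimum being over the eigenvalues. We first bound the resolvent at $\zeta$.

By Cramer's rule, $F(z)=((I-zP)^{-1}x)(v)$ equals $N(z)/q(z)$, where $q(z)=\prod_\lambda(1-z\lambda)$ and $\deg N\le n-1$. For $0<s\le\Delta/n$, the Neumann series and the triangle inequality give

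$$|F((1-s)\zeta)|\le1/s,\qquad |q((1-s)\zeta)|\le(1+1/n)^n|q(\zeta)|\le e|q(\zeta)|.$$

So the polynomial $s\mapsto sN((1-s)\zeta)/q(\zeta)$ has degree at most $n$ and is bounded by $e$ on $[0,\Delta/n]$. Its derivative at zero is $F(\zeta)$. By (F2),

$$|F(\zeta)|\le2en^3/\Delta.$$

Now let $r(z)=(\chi(P)(I-zP)^{-1}x)(v)$. Its Taylor coefficients are the terms that we want to sum. We have

$$r(\zeta)=\big((\chi(P)-\chi(\bar\zeta)I)(I-\zeta P)^{-1}x\big)(v)+\chi(\bar\zeta)F(\zeta).$$

The identity $(P^k-\bar\zeta^kI)(I-\zeta P)^{-1}=-\bar\zeta^k\sum_{j<k}(\zeta P)^j$ bounds the first term by $b$. The polynomial $\chi$ is $b$-Lipschitz on the unit disc. Taking the eigenvalue $\lambda$ nearest to $\bar\zeta$, we get

$$|\chi(\bar\zeta)|\le b(1-|\lambda|)+b\Delta\le2b\Delta.$$

Hence $|r(\zeta)|\le b+4ebn^3\le11bn^3$ at all but finitely many points of the circle. In particular, $r$ has no pole on the circle. It has none inside, since $\|P\|=1$. By (F3), the sum is at most $11(1+\pi n)bn^3\le40bn^4$. $\square$

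### A.4 Proof of Lemma 3

Put $\rho=4\ln n$, $H=t/n^{55}\ge n$ and $\varepsilon_s=(6\rho)^sn^{-54}$.

For each prime $p$ dividing $L_t$, choose an eigenvalue $\lambda_p$ with $1-|\lambda_p|\le1/t$ whose root $\omega_p$ has order divisible by the full power of $p$ in $L_t$. Choose an eigenvector $f_p$ of norm one that takes the value $1$ at some node. If an eigenvalue is chosen for several primes, we use separate copies of its eigenvector.

For a nonempty set $J$ of these primes, let $\ell_J$ be the least common multiple of the orders of $\omega_p$, $p\in J$. For $a\in\mathbb Z_{\ell_J}$, define

$$\Phi_{J,a}(u)=\sum_{p\in J}\big(1-\operatorname{Re}(\omega_p^{-a}f_p(u))\big),\qquad V_{J,a}=\{u:\Phi_{J,a}(u)\le\rho\varepsilon_{|J|}\}.$$

Every summand is nonnegative. Lemma 1 gives $|(\lambda_p/\omega_p)^k-1|\le2nk/t$. Hence, for $0\le k\le H$,

$$P^k\Phi_{J,a+k}\le\Phi_{J,a}+2|J|n^{-54}\le\Phi_{J,a}+\varepsilon_{|J|}/3. \tag{10}$$

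Call $J$ *admissible* if $\min_u\Phi_{J,0}(u)\le\varepsilon_{|J|}/3$ and $(6\rho)^{|J|}\le n^{50}$.

**Step 1: an admissible set gives one cycle of node sets.** Since $\rho\le n^2$, we have $\rho\varepsilon_{|J|}\le n^{-2}$. For $u\in V_{J,a}$ and $p\in J$, it follows that

$$|f_p(u)-\omega_p^a|^2\le2\big(1-\operatorname{Re}(\omega_p^{-a}f_p(u))\big)\le2/n^2.$$

Distinct powers of $\omega_p$ are at least $4/n$ apart. So $u$ determines $a$ modulo each order, and the sets $V_{J,a}$, $a\in\mathbb Z_{\ell_J}$, are disjoint.

Apply (10) at a minimizer of $\Phi_{J,0}$. For each $a=0,\dots,n$, this gives a node $v_{J,a}$ with $\Phi_{J,a}(v_{J,a})\le2\varepsilon_{|J|}/3$. There cannot be $n+1$ disjoint nonempty node sets, so $\ell_J\le n$.

A second application of (10) gives $(P^k\Phi_{J,a+k})(v_{J,a})\le\varepsilon_{|J|}$ for $k\le H$. Markov's inequality then yields (4) for this cycle.

Finally, $\ell_J$ has at least $|J|$ distinct prime factors, so $|J|!\le n$. The second admissibility condition therefore improves itself:

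$$(6\rho)^{|J|}\le e^{6\rho}|J|!\le n^{25}. \tag{11}$$

**Step 2: cycles that meet can be merged.** Start with the partition of the primes into singletons, which are admissible. Suppose that two different parts $J,J'$ have a common node $u\in V_{J,a}\cap V_{J',a'}$. Multiply $f_p$ by $\omega_p^{-a}$ for $p\in J$, and by $\omega_p^{-a'}$ for $p\in J'$. After this change,

$$\Phi_{J\cup J',0}(u)\le\rho(\varepsilon_{|J|}+\varepsilon_{|J'|})\le2\rho\,\varepsilon_{|J|+|J'|-1}=\varepsilon_{|J\cup J'|}/3.$$

By (11), $(6\rho)^{|J\cup J'|}\le n^{50}$. So $J\cup J'$ is admissible, and we merge the two parts. The other parts are unaffected.

The process ends with a partition into admissible parts whose node sets are all disjoint. By the choice of the $\lambda_p$, the least common multiple of the numbers $\ell_J$ is $L_t$. $\square$

### A.5 Proofs of Theorem 1 and Proposition 1

We first record a consequence of Lemma 3 that is also used for the lower bounds.

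**Lemma 4.** *Let $D$ be an integer with $n^{58}\le D\le\tau$. There are pairwise coprime integers $q_j$, with product $Q$ satisfying $D/n^{58}\le Q\le D-2$, and disjoint cycles of node sets as in Lemma 3, with $q_j\mid\ell_j$, such that the inequality in (4) holds for $0\le k\le Q+1$.*

*Proof.* Apply Lemma 3 with $t=\lfloor D/2\rfloor\ge D/n$, and put $H=t/n^{55}\ge n^2$. By (3), $L_t>\tau-t\ge t\ge H$. Assign each maximal prime power in $L_t$ to one $\ell_j$ that it divides. This gives pairwise coprime $q_j\mid\ell_j$ with product $L_t$. Keep the longest initial segment whose product $Q$ is at most $H-2$. Every $q_j$ is at most $n$, so $Q>(H-2)/n\ge H/n^2\ge D/n^{58}$. $\square$

**Proof of Theorem 1.** (a) The bound on $\tau$ follows from (3) and Lemma 3 with $t=n^{56}$. Apply Lemma 2 to $P^\tau$, with $\chi(z)=z-1$, $b=n$ and $x$ a coordinate vector. Each entry of $P^{k\tau}$ then has total variation in $k$ at most $40n^5$. Summing over the $n^2$ entries gives (5).

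(b) Follow the sequence $P^{k\tau}$. Select its first term, and select a new term whenever the distance from the last selected term exceeds $\varepsilon$. By (5), at most $1+40n^7/\varepsilon$ terms are selected. Multiply them by $P^r$ for $0\le r<\tau$. Since $\|P^r\|=1$, the resulting matrices approximate every power within $\varepsilon$.

(c) We may assume $\tau\ge n^{58}$. Use Lemma 4 with $D=\tau$. Distinct $k,k'<Q$ differ modulo some $q_j$. The rows of $P^k$ and $P^{k'}$ at $v_{j,0}$ then put mass greater than $3/4$ on disjoint sets. Their $\ell_1$ distance exceeds $1$. $\square$

**Proof of Proposition 1.** Part (a) holds because numbers in $[0,1]$ are tame. Part (c) holds because powers of tame numbers are tame.

For (b), Gershgorin's theorem gives $|\lambda-a|\le1-a$. Expanding the square yields $a|1-\lambda|^2\le1-|\lambda|^2$. If $1-|\lambda|\le2a/n^2$, then $|1-\lambda|\le2/n$, and Lemma 1(a) shows that all powers of $\lambda$ are tame. Otherwise $|\lambda|^{\lceil n^2/(2a)\rceil}\le1/e$. $\square$

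### A.6 Proof of Theorem 2

The main step bounds the total movement of a prediction of the final state of the chain.

**Lemma 5.** *Let $P$ be stochastic, $\|x\|\le1$ and $k\ge1$. For any starting node, the martingale $Y_j=(P^{k-j}x)(X_j)$, $0\le j\le k$, satisfies*

$$\mathbb E\sum_{j<k}|Y_{j+1}-Y_j|\le n^{26}.$$

*Proof.* **Step 1: separate the frequencies.** Let $\Omega$ be the set of roots of unity of order at most $n$, so $|\Omega|\le n^2$. Every eigenvalue satisfies

$$\operatorname{dist}(\lambda,\Omega)\le2n^8(1-|\lambda|). \tag{12}$$

This follows from Lemma 1(b) when $1-|\lambda|\le n^{-8}$, and it is trivial otherwise. Define

$$\psi(z)=\prod_{\ell=2}^{n^2}\frac{1+z+\dots+z^{\ell-1}}{\ell}.$$

The coefficients of $\psi$ are nonnegative and sum to one. It vanishes at every root of unity of order between $2$ and $n^2$.

Put $\psi_\omega(z)=\psi(z/\omega)$ for $\omega\in\Omega\setminus\{1\}$, and put $\psi_1=1-\sum_{\omega\ne1}\psi_\omega$. These polynomials sum to one. Each $\psi_\omega$ vanishes on $\Omega\setminus\{\omega\}$ and has coefficient $\ell_1$ norm at most $n^2$.

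Thus $\chi=(z-\omega)\psi_\omega$ vanishes on all of $\Omega$. It has degree at most $n^4/2$, so $\sum_ii|\chi_i|\le n^6$. By (12), it satisfies the assumptions of Lemma 2 with $b=2n^{14}$. For the vectors $w_i=\omega^{-i}P^i\psi_\omega(P)x$ and every node $u$, we obtain

$$\|w_i\|\le n^2,\qquad\sum_{i\ge0}|w_{i+1}(u)-w_i(u)|\le80n^{18}. \tag{13}$$

**Step 2: bound each component.** We have $Y_j=\sum_\omega Y_j^\omega$, where $Y_j^\omega=\omega^{k-j}w_{k-j}(X_j)$ is a complex martingale. Fix $\omega$. Consider the deterministic curves $c_j=\xi w_{k-j}(u)$, where $u$ is a node and $\xi$ is a power of $\omega$. There are at most $n^2$ such curves, and at every time $Y_j^\omega$ lies on one of them.

For each curve, put

$$d_j(c)=\mathbb E\big[\,|Y_{j+1}^\omega-c_j|\ \big|\ X_j\big]-|Y_j^\omega-c_j|.$$

Jensen's inequality gives $d_j(c)\ge0$. If $Y_j^\omega=c_j$, then $d_j(c)=\mathbb E[\,|Y_{j+1}^\omega-Y_j^\omega|\mid X_j]$. Summing over all curves and telescoping,

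$$\mathbb E\sum_{j<k}|Y_{j+1}^\omega-Y_j^\omega|\le\sum_c\sum_{j<k}\mathbb Ed_j(c)\le\sum_c\Big(\mathbb E|Y_k^\omega-c_k|+\sum_{j<k}|c_{j+1}-c_j|\Big).$$

By (13), this is at most $n^2(2n^2+80n^{18})\le81n^{20}$. Summing over $\omega$ gives $81n^{22}\le n^{26}$. $\square$

To prove Theorem 2, put $E=S'-S$ and differentiate $P=P_{S+sE}$ in $s\in[0,1]$. From (2), every vector $f$ satisfies

$$(\dot Pf)(u)=\sum_wP(u,w)E_{uw}\big(f(w)-(Pf)(u)\big).$$

Therefore, for the chain started at $v$,

$$\frac{d}{ds}(P^kx)(v)=\sum_{j<k}(P^j\dot PP^{k-1-j}x)(v)=\mathbb E\sum_{j<k}E_{X_jX_{j+1}}(Y_{j+1}-Y_j).$$

For $\|x\|\le1$, Lemma 5 bounds this in absolute value by $n^{26}\max|E_{uv}|$. Integrating over $s$ proves (6). $\square$

### A.7 Proof of Theorem 3

Put $\varepsilon=n^{-1/2}$. The parameter set has a net of radius $\varepsilon/(2Gn^{26})$ with at most $(1+4Gn^{26}/\varepsilon)^p\le((1+G)n^{28})^p$ points. At each net point, Theorem 1(b) covers the powers up to $K$, with radius $\varepsilon/2$, by at most

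$$\min\{K+1,\ \tau(1+80n^{7.5})\}\le Dn^{12}$$

stochastic matrices. By Theorem 2, we obtain a set $\mathcal N$ of at most $e^\Gamma$ stochastic matrices that approximates every $P_{S_\phi}^k$, $k\le K$, within $\varepsilon$. For $p=0$, we may instead take the $K+1$ powers themselves.

Fix $v_1,\dots,v_m$. For a stochastic matrix $T$, put $Z_T=\sup_{f\in\mathcal F}\sum_i\sigma_i(Tf)(v_i)$. Since $\mathcal F$ is symmetric,

$$\sup_{h\in\mathcal H}\sum_i\sigma_ih(v_i)=M\sup_{\phi,\,k\le K}Z_{P_{S_\phi}^k}\le M\max_{T\in\mathcal N}Z_T+M\varepsilon B\sum_u\Big|\sum_{i:v_i=u}\sigma_i\Big|.$$

By Cauchy–Schwarz, the last term has expectation at most $M\varepsilon B\sqrt{nm}=MB\sqrt m$.

Write $(Tf)(v_i)=\mathbb Ef(U_i)$, where $U_i$ has law $T(v_i,\cdot)$. Jensen's inequality gives $\mathbb EZ_T\le m\mathfrak R_m(\mathcal F)$. Changing one sign changes $Z_T$ by at most $2B$. By the bounded-differences inequality, $Z_T-\mathbb EZ_T$ is sub-Gaussian with variance proxy $mB^2$. Hence

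$$\mathbb E\max_{T\in\mathcal N}Z_T\le m\mathfrak R_m(\mathcal F)+B\sqrt{2m\Gamma}.$$

This proves (7). The risk bound is the margin bound of Mohri et al. (2018, Theorem 5.8) with margin one. $\square$

### A.8 Proof of Theorem 4

We may assume $D\ge n^{70}$. Apply Lemma 4. Given functions $y_j:\mathbb Z_{q_j}\to[-1,1]$, define $x=y_j(a\bmod q_j)$ on $V_{j,a}$, and $x=0$ elsewhere. Then

$$\big|(P^kx)(v_{j,a})-y_j(a+k)\big|\le\frac1{2\ln n}\le\frac12\qquad(0\le k\le Q+1). \tag{14}$$

All these depths are at most $K$. By the Chinese remainder theorem, the integers $0\le k<Q$ realize every combination of shifts modulo the $q_j$.

**(a)** Let $b_j=\lfloor\frac14\log_2q_j\rfloor$. Encode a word $w\in\{\pm1\}^{b_j}$ by the block

$$(w_0,0,-w_0,0,\ w_1,0,-w_1,0,\ \dots)$$

of length $4b_j$. Since $4b_j2^{b_j}\le q_j$, we can let $y_j$ list all these blocks, followed by zeros.

Consider the nodes $v_{j,4i}$ with $0\le i<b_j$. Given labels for them, choose $k<Q$ so that, for each $j$, the residue of $k$ modulo $q_j$ is the start of the block encoding the labels in cycle $j$. By (14), $(P^k-P^{k+2})x$ is within $1$ of twice the label at each of these nodes. So they are shattered.

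Pairwise coprime integers below $16$ have product at most $\operatorname{lcm}(1,\dots,15)<3^{12}\le n^{12}$. For $q_j\ge16$, we have $b_j\ge\frac18\log_2q_j$. Thus

$$\sum_jb_j\ge\tfrac18\log_2(Q/3^{12})\ge\tfrac18\log_2(D/n^{70}).$$

The derivative of the filter is $k\lambda^{k-1}(1-\lambda^2)-2\lambda^{k+1}$. On $[0,1]$, this is a difference of two numbers in $[0,2]$. Parity gives the same bound on $[-1,0]$.

**(b)** The upper bound is Theorem 3 with $\mathcal F=\{x,-x\}$ and $p=0$. For the lower bound, we first treat one exact cycle.

*Claim.* If $q\to\infty$ and $m'/\ln q\to\infty$, there are $y\in\{\pm1\}^{\mathbb Z_q}$ and at most $m'$ positions $a_i$, possibly repeated, such that

$$\mathbb E\max_{s\in\mathbb Z_q}\sum_i\sigma_iy(a_i+s)\ge(1-o(1))\sqrt{2m'\ln q}.$$

To prove the claim, take $b=m'$ if $m'\le\ln^4q$, and $b=\lceil\ln^3q\rceil$ otherwise. Use each position $0,\dots,b-1$ exactly $r=\lfloor m'/b\rfloor$ times. Let $Z_a$ be the sum of the signs at position $a$. With probability $1-o(1)$,

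$$\|Z\|_2^2=(1+o(1))m',\qquad\|Z\|_\infty\sqrt{\ln q}=o(\|Z\|_2). \tag{15}$$

In the first case this is immediate, since $|Z_a|=1$. In the second, it follows from Chebyshev's inequality and the Hoeffding bound $\Pr(\|Z\|_\infty>2\sqrt{r\ln b})\le2/b$.

Choose $y$ uniformly at random, and use only the $\lfloor q/b\rfloor=q^{1-o(1)}$ shifts $0,b,2b,\dots$. Given $Z$, the corresponding sums are independent. Fix $\eta\in(0,1)$ and put $u=(1-\eta)\|Z\|_2\sqrt{2\ln q}$. On the event (15), (F4) shows that each sum exceeds $u$ with probability at least $q^{-(1-\eta)}$.

On that event, the maximum therefore exceeds $u$ with probability $1-o(1)$. It is always at least the first sum, so its conditional expectation is at least $(1-o(1))u-\|Z\|_2$. Off the event, the conditional expectation is nonnegative. We average over $Z$, fix a $y$ that attains the average, and let $\eta\to0$. This proves the claim.

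Now discard the moduli below $\sqrt{\ln Q}$. The logarithm of their product is $o(\ln Q)$. Give each remaining cycle $m_j=\lfloor m\ln q_j/\ln Q\rfloor$ sample points, and apply the claim. Its assumptions hold uniformly in $j$. Since the shifts can be chosen independently, the exact cycles give an expected maximum over $k<Q$ of at least

$$(1-o(1))\sum_j\sqrt{2m_j\ln q_j}=(1-o(1))\sqrt{2m\ln Q}.$$

By (14) and Massart's lemma, replacing the exact values by those of $P^kx$ loses at most $\sqrt{2m\ln Q}/(2\ln n)$. This is negligible, because Theorem 1(a) and $\ln D/\ln n\to\infty$ force $n\to\infty$.

By Jensen's inequality, adding the unused sample points cannot decrease the expected maximum. Finally, $\ln Q=(1-o(1))\ln D$, and $MP^kx\in\mathcal H_x^M$. This proves (8). $\square$

### A.9 Proof of Proposition 2

For the upper bound in (9), minimize $\hat R$ over $\mathcal H_x^2$ to within $\varepsilon/4$. Apply Theorem 3 to the result, and Hoeffding's inequality to a nearly optimal comparator. The ramp loss of the comparator is at most the indicator of $yh(v)<1$, so $C\varepsilon^{-2}\ln(nD)$ labels suffice.

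For the lower bound, restrict to distributions on the shattered set of Theorem 4(a). On that set, the comparison error equals the Bayes error. The learner must therefore agnostically learn the class of all labellings of the set, and (F5) applies.

The upper bounds in (a) and (b) follow in the same way from the two choices of $\Gamma$ in Theorem 3, together with Theorem 1(a) and Proposition 1(b). It remains to construct shattered sets.

**(a)** Put $z=c_0\min\{\ln K,\sqrt{n\ln n}\}$ for a small absolute constant $c_0$. Let $Q$ be the product of the primes up to $z$. By Chebyshev's estimates, $\ln Q=\Theta(z)$, and there are $O(z/\ln z)$ such primes. Put $b=\lceil\log_2Q\rceil+3$.

For each of these primes $q$, build a component with nodes $c_a$, $a\in\mathbb Z_q$, and $u_1,\dots,u_b$. Its edges are

$$c_a\to c_{a+1},\qquad c_0\to u_1,\qquad u_i\to c_{i+1}\ \ (i\le b),\qquad u_i\to u_{i+1}\ \ (i<b).$$

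Join the components in a ring, by an edge from each $u_b$ to the node $c_0$ of the next component. For small $c_0$, the graph has $O(z^2/\ln z)\le n$ nodes, and $Q+1\le K$. Subdivide one joining edge to reach exactly $n$ nodes.

The graph is strongly connected and has out-degree at most two. It contains cycles of lengths two and three, so it is aperiodic.

Give $c_a$ the phase $a$, and give $u_i$ the phase $i$ modulo $q$. Every edge inside a component advances the phase by one. A walk started at $c_a$ can leave its component only through $b+1$ consecutive prescribed fair choices. It therefore leaves within $Q+1$ steps with probability at most $(Q+1)2^{-b-1}\le1/4$.

So (14) holds with right-hand side $1/2$, the node sets being the phase classes. The construction in A.8(a) shatters $\Omega(\ln Q)=\Omega(z)$ nodes.

**(b)** Take the directed $n$-cycle with all self-loops. After $k\le2n$ steps, the displacement of the walk is binomial with mean $k/2$ and variance at most $n/2$. It is within $w=\lceil\sqrt{2n}\rceil$ of its mean with probability at least $3/4$.

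Choose $q=\lfloor n/(2w+1)\rfloor$ consecutive arcs of $2w+1$ nodes. If $a+j<q$, a walk from the centre of arc $a$ lies in arc $a+j$ after $2j(2w+1)$ steps with probability at least $3/4$.

Write the blocks from A.8(a) on these arcs, one symbol per arc. The predictors $2P^kx$ then shatter $\lfloor\frac14\log_2q\rfloor=\Omega(\ln n)$ arc centres. In both parts, (F5) completes the proof. $\square$
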